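# Conjugate Directions for Quadratic Programs: Matching Dimension-Free Bounds on the Number of Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly convex quadratic program can be solved by starting at the unconstrained minimum and working with the Lagrange multipliers. Let $Q$ be the Hessian of the multiplier problem. Let $K$ bound the average number of binding constraints when the unconstrained minimum is displaced by Gaussian noise of any size below a stated threshold. We give a deterministic method of conjugate directions which, in exact arithmetic, halves the error in the multiplier problem with every $120K$ products by $Q$, whatever the size, conditioning or degeneracy of the problem. Between products it solves auxiliary programs of low rank. We also prove a matching lower bound for large $K$, small $\varepsilon$ and sufficiently many constraints. Every method that sees $Q$ only through products, randomized or not, needs on the order of $K\log(1/\varepsilon)$ of them to reach relative error $\varepsilon$, even if a single constraint binds at the optimum. For least squares with non-negative true coefficients and Gaussian noise, $K$ is, with probability $0.9$, at most of the order of the expected number of positive fitted coefficients, for every design matrix.

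## 1. Introduction

The problem is to minimize

$$-a^Tx+\tfrac12x^TQ_0x \tag{1}$$

subject to

$$A^Tx\le d_0, \tag{2}$$

where $A$ is $m\times n$, $Q_0$ is symmetric and positive definite, and (2) is consistent. Without the constraints the answer would be $x_0=Q_0^{-1}a$.

Theil and van de Panne [22] and Lemke [11] proposed to begin at $x_0$ and bring in constraints only as they are needed. Lemke passes to the multipliers, whose Hessian is $Q=A^TQ_0^{-1}A$, and builds conjugate directions much as Beale [1] does. Each iteration touches $Q$ once, through a product $Qv$. Such a product amounts to one unconstrained minimization of (1) with a new linear term.

The attraction of this approach is that the work might depend only on the constraints that bind. For $K$ equality constraints this is true, since conjugate gradients [8] finish within $K$ products. For inequalities Lemke proved only finiteness, and close relatives of his method can take exponentially many iterations [4, 5]. One can always read $Q$ in $n$ products. The smaller bounds known to me involve a condition number or a similar constant, or grow as a power of $1/\varepsilon$, or require more than products with $Q$.

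This paper determines, up to a constant factor, how many products are needed when neither dimension nor conditioning is restricted. The answer is $K\log(1/\varepsilon)$, where $K$ counts the binding constraints on average over small random displacements of $x_0$. The upper bound is attained by a method which differs from Lemke's chiefly in never giving up a conjugate direction. The method needs no randomness and does not know $K$.

The lower bound holds for randomized methods, once $K$ and $1/\varepsilon$ exceed absolute constants and $n$ is large enough. It shows that inequalities differ from equalities in two ways. The factor $\log(1/\varepsilon)$ is unavoidable. Also, the number of constraints binding at the optimum itself gives no dimension-free bound at all.

Section 2 defines $K$ and states the two theorems, which are proved in Sections 3 and 4. Section 5 estimates $K$ for non-negative least squares. Earlier work is compared in Section 6.

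## 2. Initial Transformation

Put $C=Q_0^{-1/2}A$ and $d=d_0-A^Tx_0$, so that $Q=C^TC$. In the coordinates $\xi=Q_0^{1/2}(x_0-x)$ we seek the point of

$$S=\{\xi: d+C^T\xi\ge0\}$$

nearest the origin. Let $R$ be its distance from the origin. We assume $R>0$, since otherwise $x_0$ is the solution. Lemke's derived problem is to minimize

$$f(y)=d^Ty+\tfrac12y^TQy\quad\text{over } y\ge0. \tag{3}$$

An optimal $y^*$ gives the solution $x^*=x_0-Q_0^{-1}Ay^*$. With $z^*=d+Qy^*$, the Kuhn–Tucker conditions are $z^*\ge0$ and $z^{*T}y^*=0$. They give $-d^Ty^*=y^{*T}Qy^*=R^2$ and the optimal value $f^*=-R^2/2$. They also give

$$\operatorname{gap}(y):=f(y)-f^*=z^{*T}y+\tfrac12\|C(y-y^*)\|^2. \tag{4}$$

We call $y\ge0$ an *$\varepsilon$-solution* if $\operatorname{gap}(y)\le\varepsilon\operatorname{gap}(0)$. By (4), the point $x_0-Q_0^{-1}Ay$ is then within $\sqrt\varepsilon R$ of $x^*$ in the norm defined by $Q_0$.

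### Counting the binding constraints

Suppose the unconstrained minimum is moved from the origin to $\xi$. Let $D(\xi)$ be half the squared distance from $\xi$ to $S$. By duality,

$$D(\xi)=\max_{y\ge0}\{-\xi^TCy-f(y)\}.$$

Let $\nu(\xi)$ be the least number of positive components in a maximizer. This is the number of binding constraints, with redundant ones left out. For a standard Gaussian vector $g$, put

$$k(\tau)=\mathbb E\,\nu(\tau g),\qquad \varphi(\tau)=\int_0^\tau s\,k(s)\,ds .$$

Thus $2\varphi(\tau)/\tau^2$ is the expected number of binding constraints when the variance of the displacement is uniform on $[0,\tau^2]$. It depends only on $Q$ and $d$, because the displacement adds to $d$ a Gaussian vector with covariance proportional to $Q$.

**Definition.** A positive integer $K$ is *admissible* if

$$2\varphi(\tau)/\tau^2\le K\qquad\text{for }0<\tau\le R/\sqrt K. \tag{5}$$

It suffices that $k(\tau)\le K$ in this range. The rank of $Q$ is always admissible, and any integer above an admissible one is admissible.

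We use the count through the identity

$$\varphi(\tau)=\mathbb E\max_{y\ge0}\{\tau g^TCy-\operatorname{gap}(y)\}. \tag{6}$$

This is a form of Stein's formula for degrees of freedom [12, 20]. To check it, let $\Pi$ be the projection onto $S$. The gradient $\nabla D(\xi)=\xi-\Pi\xi$ is Lipschitz. Near almost every $\xi$, the map $\Pi$ is the orthogonal projection onto the affine hull of a face. If that face has codimension $j$, the Laplacian $\Delta D(\xi)$ equals $j$.

The vector $\Pi\xi-\xi$ is a non-negative combination of $j$ normals of constraints tight on the face, by Carathéodory's theorem. Fewer suffice only on a null set. Hence $\Delta D=\nu$ almost everywhere, and Gaussian integration by parts gives

$$\frac{d}{d\tau}\mathbb E D(\tau g)=\mathbb E\,g^T\nabla D(\tau g)=\tau k(\tau).$$

So $\varphi(\tau)=\mathbb ED(\tau g)-D(0)$. This is (6), since $D(0)=-f^*$ and $g$ is symmetric.

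### The results

**Theorem 1.** *Let $K$ be admissible. In exact arithmetic, the algorithm of Section 3 uses one product with $Q$ per iteration, and its points satisfy*

$$\operatorname{gap}(y_t)\le 2^{-\lfloor t/(120K)\rfloor}\operatorname{gap}(0).$$

*It stops at an exact solution after at most $\operatorname{rank}Q+1$ iterations.*

**Theorem 2.** *Let $K\ge2^{12}$ be an integer and let $0<\varepsilon\le2^{-24}$. There is an $n$ with the following property. Take any method, possibly randomized, which is given $d$ and learns about $Q$ only through at most $2^{-15}K\log_2(1/\varepsilon)$ products with vectors of its choice. Then there is a problem (3) in $n$ variables such that:*

*(i) $Q$ is positive definite and $K$ is admissible;*

*(ii) exactly one constraint of (2) binds at the optimum;*

*(iii) the method returns an $\varepsilon$-solution with probability at most $1/10$.*

Theorem 2 places no limit on the method's memory or on its other computations.

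## 3. The Algorithm

### Preliminaries

After $t$ iterations, the algorithm has multiplied $Q$ by non-negative vectors $v_1,\dots,v_t$. Let $P_t$ be the orthogonal projection onto the span of $Cv_1,\dots,Cv_t$, with $P_0=0$. Put

$$H_t=C^TP_tC,\qquad f_t(y)=d^Ty+\tfrac12y^TH_ty .$$

Then

$$f(y)=f_t(y)+\tfrac12\|(I-P_t)Cy\|^2. \tag{7}$$

So $f_t$ is a convex lower model of $f$. It is exact on the cone $Y_t$ of non-negative combinations of $v_1,\dots,v_t$. The matrix $C$ appears only in the analysis.

### One Iteration

Initially $H_0=0$, $Y_0=\{0\}$ and $y_0=0$. Iteration $t$ has four steps.

a. Choose $v_t$ to minimize $v^TH_{t-1}v$ subject to $v\ge0$ and $d^Tv=-1$. Ties may be broken in any way.

b. Form $Qv_t$, and put $q_t=Qv_t-H_{t-1}v_t$.

c. Choose $y_t$ to minimize $f$ on $Y_t$. This is a problem in $t$ variables whose data are already known.

d. If $q_t=0$, stop. Otherwise put $H_t=H_{t-1}+q_tq_t^T/(q_t^Tv_t)$.

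The minima in steps a and c exist, since a convex quadratic that is bounded below on a non-empty polyhedron attains its minimum there.

Write $(I-P_{t-1})Cv_t=\ell u_t$, with $\ell\ge0$ and $u_t$ a unit vector. Then $q_t=\ell C^Tu_t$ and $q_t^Tv_t=\ell^2$. So step d does produce $C^TP_tC$.

Also $q_t=Qb_t$, where $b_t$ is $v_t$ made conjugate to the earlier vectors. The $q_t$ therefore play the part of Lemke's free columns. He discards a free column when a step meets the boundary, whereas here all are kept.

### Proof of Convergence

Put

$$w_t=R^2v_t,\qquad \ell_t=\|(I-P_{t-1})Cw_t\|,\qquad \gamma_t=\operatorname{gap}(y_t).$$

The vector $y^*/R^2$ is feasible in step a, and $Q-H_{t-1}$ is non-negative definite. Hence $v_t^TH_{t-1}v_t\le1/R^2$, and

$$f_{t-1}(w_t)\le-R^2+\tfrac12R^2=f^*. \tag{8}$$

If $q_t=0$, then $\ell_t=0$. By (7) and (8), $w_t$ is optimal, and therefore so is $y_t$. Every other iteration raises the rank of $H_t$ by one. This proves the last assertion of Theorem 1.

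The rate follows from Lemma 2 below, applied in turn with $\gamma=\gamma_0,\ \gamma_0/2,\ \gamma_0/4,\dots$. After the algorithm has stopped we take $\gamma_t=0$.

**Lemma 1.** *For $p\in Y_{t-1}$ and $0\le\lambda\le1$,*

$$\operatorname{gap}\big((1-\lambda)p+\lambda w_t\big)\le(1-\lambda)\operatorname{gap}(p)+\tfrac12\lambda^2\ell_t^2. \tag{9}$$

*Consequently, if $\gamma_t>0$, then $1/\gamma_t\ge1/\gamma_{t-1}+1/(2\ell_t^2)$.*

**Lemma 2.** *Let $K$ be admissible and $T=120K$. If $\gamma_s\le\gamma\le\gamma_0$ and $\gamma>0$, then $\gamma_{s+T}\le\gamma/2$.*

By Lemma 1, progress can be slow only if the new directions are long. The proof of Lemma 2 shows that many long conjugate directions force many constraints to bind under a random displacement.

### Proof of Lemma 1

Let $p'=(1-\lambda)p+\lambda w_t$. Since $(I-P_{t-1})Cp=0$, equation (7) gives

$$f(p')=f_{t-1}(p')+\tfrac12\lambda^2\ell_t^2,\qquad f_{t-1}(p)=f(p).$$

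Convexity of $f_{t-1}$ and (8) now give (9).

Take $p=y_{t-1}$. If $\gamma_{t-1}\le\ell_t^2$, choose $\lambda=\gamma_{t-1}/\ell_t^2$. This gives $\gamma_t\le\gamma_{t-1}(1-\gamma_{t-1}/(2\ell_t^2))$. Otherwise choose $\lambda=1$, which gives $\gamma_t\le\ell_t^2/2$. Taking reciprocals yields the assertion in both cases. ∎

### Proof of Lemma 2

Suppose $\gamma_{s+T}>\gamma/2$, and let $t$ range over $s+1,\dots,s+T$. Then all $\ell_t$ are positive, and Lemma 1 gives $\sum\ell_t^{-2}<2/\gamma$. Put

$$\theta=\sqrt{\gamma/(2T)},\qquad\lambda_t=\theta/\ell_t .$$

By the Cauchy–Schwarz inequality, $\sum\lambda_t\le1$.

Let $g$ be standard Gaussian. The run does not depend on $g$, and $u_1,u_2,\dots$ are orthonormal. So the numbers $g_j=g^Tu_j$ are independent standard normal variables. Define random feasible points by $p_s=y_s$ and

$$p_t=\begin{cases}(1-\lambda_t)p_{t-1}+\lambda_tw_t&\text{if }g_t>0,\\ p_{t-1}&\text{otherwise.}\end{cases}$$

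Then $p_t\in Y_t$. By (9), each step raises the expected gap by at most $\theta^2/4$. Hence

$$\mathbb E\operatorname{gap}(p_{s+T})\le\gamma+T\theta^2/4=9\gamma/8. \tag{10}$$

Next let $G_t=\mathbb E\,g^TCp_t$, so that $G_s=0$. The variable $g^TCp_{t-1}$ is a function of $g_1,\dots,g_{t-1}$. The variable $g^TCw_t$ equals $\ell_tg_t$ plus a linear combination of $g_1,\dots,g_{t-1}$. Since $\mathbb E\max(g_t,0)=1/\sqrt{2\pi}$,

$$G_t=(1-\lambda_t/2)\,G_{t-1}+\theta/\sqrt{2\pi}.$$

Any product of distinct factors $1-\lambda_t/2$ is at least $1/2$. Therefore

$$G_{s+T}\ge\frac{T\theta}{2\sqrt{2\pi}}=\frac{\sqrt{T\gamma}}{4\sqrt\pi}. \tag{11}$$

Take $\tau=\sqrt{2\gamma/K}$. As $2\gamma\le R^2$, condition (5) gives $\varphi(\tau)\le\gamma$. On the other hand, put $y=p_{s+T}$ in (6). By (10) and (11),

$$\varphi(\tau)\ge\gamma\left(\sqrt{\frac{120}{8\pi}}-\frac98\right)>\gamma .$$

This contradiction proves Lemma 2, and with it Theorem 1. ∎

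## 4. The Lower Bound

### Preliminaries

The hard problems have $d=-\mathbf 1$, where $\mathbf 1$ is the vector of ones. They arise from (1) and (2) with $A=I$, $a=0$, $d_0=-\mathbf 1$ and $Q_0=Q^{-1}$. The one binding constraint lies at the end of a chain of nested index sets. A small amount of noise will ensure that each product reveals only one link of the chain.

Fix integers $L\ge2$ and $J\ge1$, and put

$$\rho=1-1/L,\qquad\alpha_t=\rho^t/\sqrt L,\qquad\beta_t=4L\alpha_t,\qquad\eta=\rho^J/3 .$$

Let $\{1,\dots,n\}=I_1\supset I_2\supset\dots\supset I_{J+1}=\{i^*\}$. Let the vector $c_t$ equal $\alpha_t$ on $I_{t+1}$, equal $\beta_t$ on $I_t\setminus I_{t+1}$, and vanish elsewhere. A *chain matrix* is one of the form

$$Q=\mathbf 1\mathbf 1^T+\sum_{t=1}^Jc_tc_t^T+\sum_jh_jh_j^T,\qquad\sum_j\|h_j\|_\infty\le\eta. \tag{12}$$

**Lemma 3.** *Let $d=-\mathbf 1$ and let $Q$ be a chain matrix. Then:*

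*(a) only constraint $i^*$ binds at the optimum, and $\operatorname{gap}(0)\le1/2$;*

*(b) any $y\ge0$ with $\operatorname{gap}(y)\le\rho^{2J}/128$ has its largest component at $i^*$;*

*(c) $2048L$ is admissible.*

By (b), it is enough to show that $i^*$ is hard to name. Consider a random pair $(G,i^*)$, where $G$ is symmetric and non-negative definite of order $r$, and $i^*$ is one of its indices. Let $\pi_t(G)$ be the supremum, over all methods using $t$ products with $G$, of the probability of naming $i^*$. Methods are assumed measurable. Since the distribution of the pair is fixed, deterministic methods suffice.

Given $\alpha$, $\beta$ and an integer $N$, we define an *enlargement* $G^+$ of $G$. Divide $Nr$ indices into $N$ blocks of size $r$, and choose one block $b$ uniformly at random. Let $\widehat G$ equal $G$ on that block and zero elsewhere. The index to be named is the copy of $i^*$ in block $b$. Let $c$ equal $\alpha$ on that block and $\beta$ elsewhere. Put

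$$G^+=cc^T+Z+\kappa^2gg^T+\widehat G,\qquad\kappa=N^{-1/8}. \tag{13}$$

Here $g$ is standard Gaussian and $Z$ is a random non-negative definite matrix. The objects $(G,i^*)$, $b$, $g$ and $Z$ are independent.

**Lemma 4.** *Suppose $G$ has a density on the space of symmetric matrices, and let $\delta>0$. For all sufficiently large $N$, whatever the distribution of $Z$,*

$$\pi_{t+1}(G^+)\le\pi_t(G)+\delta\qquad\text{for all }t\ge0 .$$

### Proof of Theorem 2

Put $\Lambda=\log_2(1/\varepsilon)$, $L=\lfloor K/2048\rfloor$ and $J=\lfloor3L\Lambda/16\rfloor$. Since $L\ge2$ and $\Lambda\ge24$,

$$J-1\ge L\Lambda/8\ge2^{-15}K\Lambda,\qquad \rho^{2J}\ge2^{-4J/L}\ge2^{-3\Lambda/4}\ge64\varepsilon .$$

By Lemma 3, $K$ is admissible for every chain matrix, and any $\varepsilon$-solution names $i^*$.

Let $\delta=1/(20J)$ and $\eta'=\eta/(2J+1)$. Let $G_{J+1}$ be the $1\times1$ matrix $(h^2)$, with $h$ uniform on $[0,\eta']$. For $t=J,\dots,1$, let $G_t$ be an enlargement of $G_{t+1}$ with parameters $\alpha_t,\beta_t$. Choose $N$ so large that Lemma 4 applies, that $1/N\le\delta$, and that $\|\kappa g\|_\infty\le\eta'$ with probability at least $1-\delta$.

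If $n_t$ is the order of $G_t$, take $Z=\sum_{j=1}^{n_t}h_jh_j^T$. Here the $h_j$ are independent and uniform on the cube $[-\eta'/n_t,\eta'/n_t]^{n_t}$. This $Z$ has a density and is almost surely positive definite. The same is then true of $G_t$, so the construction can continue.

We have $\pi_0(G_J)\le\delta$. Lemma 4 then gives $\pi_{J-1}(G_1)\le J\delta=1/20$. With probability at least $19/20$, the matrix $Q=\mathbf 1\mathbf 1^T+G_1$ is a positive definite chain matrix. Products with $Q$ and with $G_1$ are equivalent.

Suppose a method with at most $J-1$ products succeeded with probability above $1/10$ on every positive definite chain matrix of order $n_1$. It would then name $i^*$ with probability above $19/200>1/20$, which is impossible. ∎

### Proof of Lemma 3

We may use any factor $C$ of $Q$. Take the one whose rows are $\mathbf 1^T$, the $c_t^T$ and the $h_j^T$. Let $p_i$ be its columns, and put $p=p_{i^*}$ and $\mu=\|p\|^2$. The part of any column lying in the rows $h_j^T$ has norm at most $\eta$. Also

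$$\sum_{r\ge t}\alpha_r^2\le L\alpha_t^2=\rho^{2t}.$$

Hence $1\le\mu\le3$.

Let $y^*$ have the single non-zero component $1/\mu$, at $i^*$. Then $z^*_i=(p_i-p)^Tp/\mu$. This vanishes at $i^*$, and for $i\in I_t\setminus I_{t+1}$,

$$z_i^*\ge\frac{\beta_t\alpha_t-L\alpha_t^2-2\eta^2}{\mu}\ge\frac23\rho^{2t}. \tag{24a}$$

So $y^*$ is optimal and $R^2=1/\mu\le1$. This proves (a).

Given $y\ge0$, let $m_t$ be the sum of its components over $I_t\setminus I_{t+1}$. Put

$$M=\sum_t m_t,\qquad w=\mathbf 1^Ty-1/\mu,\qquad e_t=\beta_tm_t,$$

$$v=C(y-y^*)=wp+\sum_iy_i(p_i-p).$$

The first coordinate of $v$ is $w$. If $\operatorname{gap}(y)\le\rho^{2J}/128$, then (4) and (24a) give $M<1/64$ and $|w|\le1/8$. So $y_{i^*}\ge1/3-1/8-M>M$, which proves (b).

For (c) we bound the three terms in $\tau g^Tv-z^{*T}y-\frac12\|v\|^2$. By (4) and (6), the expected maximum of this expression is $\varphi(\tau)$.

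*The quadratic term.* The coordinate of $v$ belonging to $c_r$ is

$$w\alpha_r+e_r-\frac1{4L}\sum_{t\le r}\rho^{r-t}e_t .$$

The last term is a convolution whose coefficients sum to at most $1/4$. Hence $\frac34\|e\|\le\|v\|+|w|\le2\|v\|$, and

$$\tfrac12\|v\|^2\ge(w^2+\|e\|^2)/18. \tag{14}$$

*The slack term.* Put $\zeta=\rho^{2J}/3$. Splitting (24a) into two halves gives

$$z^{*T}y\ge\sum_t\alpha_te_t/12+\zeta M. \tag{15}$$

*The random term.* Let $g_t$ and $g_j'$ be the coordinates of $g$ belonging to $c_t$ and $h_j$. Put

$$X_0=g^Tp,\qquad X_t=g_t-\beta_t^{-1}\sum_{r\ge t}\alpha_rg_r,\qquad W=2\sum_j\|h_j\|_\infty|g'_j| .$$

Then

$$g^Tv\le wX_0+\sum_te_tX_t+WM. \tag{16}$$

The centered normal variable $X_0$ has variance at most $3$, and each other $X_t$ has variance at most $2$. By Minkowski's inequality, $(\mathbb EW^4)^{1/2}\le4\sqrt3\,\eta^2\le4\zeta$.

Let $\lambda=\tau^2(L+W^2/(4\zeta))$. Since $\tau W-\zeta\le\tau^2W^2/(4\zeta)$ and $M\le w+1$,

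$$(\tau W-\zeta)M\le\lambda M-L\tau^2M\le\lambda(w+1)-\sum_t\frac{\tau^2e_t}{4\alpha_t}. \tag{17}$$

Combine (14)–(17), and maximize over $w$ and over $e\ge0$. With $\omega_t=\alpha_t/12+\tau^2/(4\alpha_t)$, this gives

$$\varphi(\tau)\le\mathbb E\lambda+\tfrac92\,\mathbb E(\tau X_0+\lambda)^2+\tfrac92\sum_{t=1}^J\mathbb E(\tau X_t-\omega_t)_+^2 .$$

Now let $\tau^2\le1/L$. We have $(\mathbb E\lambda^2)^{1/2}\le2L\tau^2$. So the first term is at most $2L\tau^2$, and the second is at most $\frac92(6\tau^2+8L\tau^2)\le50L\tau^2$.

For the third term, use $(x-\omega)_+\le x^2/(4\omega)$ and $\mathbb EX_t^4\le12$. These give

$$\mathbb E(\tau X_t-\omega_t)_+^2\le108\,\tau^2\min(\alpha_t/\tau,\ \tau/\alpha_t)^2 .$$

The squared minima sum to at most $2/(1-\rho^2)\le2L$, so the third term is at most $972L\tau^2$. Altogether $\varphi(\tau)\le1024L\tau^2$. As $R\le1$, this proves (c). ∎

### Proof of Lemma 4

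Fix a deterministic method for $G^+$. We may assume that its first product is with a unit vector $v$. Let $v_b$ be the part of $v$ in block $b$. Since $\mathbb E\|v_b\|^2=1/N$, we have

$$\|v_b\|^2\le N^{-7/8} \tag{18}$$

except with probability $N^{-1/8}$. Fix a block $b$ satisfying (18). The plan is to absorb the effect of $G$ on the first product into the Gaussian vector.

*A change of variables.* Write $B=\kappa^2gg^T+\widehat G$, $s=g^Tv$ and $u=v_b/\kappa$. Define

$$s'=\operatorname{sign}(s)\sqrt{s^2+u^TGu},\qquad g'=\frac{Bv}{\kappa^2s'},\qquad G'=G+\frac{Guu^TG}{s^2}.$$

Then $v^TBv=\kappa^2s'^2$ and $g'^Tv=s'$. For any pair $(g,G)$ with $g^Tv\ne0$, put

$$F(g,G)=\kappa^2gg^T+\Big(I-\frac{vg^T}{g^Tv}\Big)^T\widehat G\,\Big(I-\frac{vg^T}{g^Tv}\Big).$$

We claim that

$$B=F(g',G'). \tag{19}$$

Any vector can be written as $w+\lambda v$ with $g'^Tw=0$, that is, with $v^TBw=0$. The quadratic form of $B$ at this vector is $\kappa^2s'^2\lambda^2+w^TBw$. The equation $v^TBw=0$ says that $\kappa s\,g^Tw=-u^TGw_b$. Therefore

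$$w^TBw=\frac{(u^TGw_b)^2}{s^2}+w_b^TGw_b=w_b^TG'w_b .$$

So the two sides of (19) have the same quadratic form.

*The distribution hardly changes.* We show that the total variation distance between $(g',G',i^*)$ and $(g,G,i^*)$ tends to zero as $N\to\infty$, uniformly under (18). Note that $\|u\|^2\le N^{-5/8}$.

Condition first on $(s,G,i^*)$. The component of $g'$ orthogonal to $v$ is then Gaussian in a space of dimension $Nr-1$. Its covariance is $(s/s')^2I$, and its mean has norm at most $\|G\|N^{-3/16}/|s|$. Moreover,

$$\sqrt{Nr}\,\big(1-(s/s')^2\big)\le\sqrt r\,\|G\|N^{-1/8}/s^2 .$$

Both bounds tend to zero for fixed $s\neq0$ and $G$. By Pinsker's inequality, the distance of this component from a standard Gaussian tends to zero. By dominated convergence, we may replace it by an independent standard Gaussian at a cost $o(1)$.

It remains to compare $(s',G',i^*)$ with $(s,G,i^*)$. These lie in a space of fixed dimension, and $(s,G)$ has a density for each value of $i^*$. As $u\to0$, the map $(s,G)\mapsto(s',G')$ and its derivative converge to those of the identity, uniformly on compact subsets of $\{s\ne0\}$. Approximate each density in $L^1$ by a continuous function with compact support in that set. The change-of-variables formula then gives convergence in total variation.

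*Saving one product.* By (19) and the preceding step, the method's chance of success changes by only $o(1)$ if $G^+$ is replaced by $cc^T+Z+F(g,G)$.

A method for $G$ can simulate this replacement. It draws $b$, $Z$ and $g$ itself. The first product needs no access to $G$, because $F(g,G)v=\kappa^2(g^Tv)g$. Each later product needs one product with $G$. Hence $\pi_{t+1}(G^+)\le\pi_t(G)+o(1)$, uniformly in $t$ and in the distribution of $Z$. ∎

## 5. An Example

The number $K$ is defined through displacements of the problem. When the data already contain noise, it can be bounded by the size of the solution actually found.

Let $C$ be any matrix, let $\bar y\ge0$ and $\sigma>0$, and observe $b=C\bar y+w$ with $w\sim N(0,\sigma^2I)$. Minimizing $\|Cy-b\|^2$ over $y\ge0$ is problem (3) with $d=-C^Tb$. Let $k_0$ be the expected number of positive components in a sparsest solution.

**Proposition.** *For every positive integer $K$, with probability at least $1-10k_0/K$, the inequality $\varphi(\tau)\le K\tau^2/2$ holds for all $\tau>0$.*

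So, with probability $0.9$, the algorithm finds an $\varepsilon$-solution in $O((1+k_0)\log(2/\varepsilon))$ products. No assumption is made on $C$.

*Proof.* Put

$$\Psi(w)=\max_{y\ge0}\{w^TC(y-\bar y)-\tfrac12\|C(y-\bar y)\|^2\}.$$

This function is convex and non-negative, and $\Psi(0)=0$. It differs from $-f^*$ by an affine function of $w$, so

$$\varphi(\tau)=\mathbb E_g\Psi(w+\tau g)-\Psi(w).$$

Replacing $y$ by $\bar y+r(y-\bar y)$ shows that

$$\Psi(rw)\ge r^2\Psi(w)\qquad\text{for }0\le r\le1. \tag{20}$$

By convexity and the calculation following (6),

$$\psi:=\mathbb E\Psi(w)\le\mathbb E\,w^T\nabla\Psi(w)=\sigma^2k_0 .$$

*Large displacements.* For $\tau\ge\sigma$, inequality (20) and convexity give

$$\varphi(\tau)\le\frac{\tau^2}{\sigma^2}\,\mathbb E_g\Psi\Big(\frac\sigma\tau w+\sigma g\Big)\le\frac{\tau^2}{\sigma^2}\big(\mathbb E_g\Psi(w+\sigma g)+\psi\big).$$

By (20), the last bracket has expectation at most $3\psi$. By Markov's inequality, the assertion fails in this range with probability at most $6k_0/K$.

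*Small displacements.* For $\tau\le\sigma$, write $\tau^2=\sigma^2(e^{2s}-1)$. Let

$$O_s\Psi(w)=\mathbb E_g\Psi\big(e^{-s}(w+\tau g)\big)$$

be the Ornstein–Uhlenbeck semigroup, which preserves the law of $w$. By (20),

$$0\le\varphi(\tau)\le X_s:=e^{2s}O_s\Psi-\Psi .$$

Note that $\mathbb EX_h=(e^{2h}-1)\psi$. For $s=jh$ with $e^{2s}\le2$, telescoping gives

$$X_s=\sum_{i<j}e^{2ih}O_h^iX_h\le2\sum_{i<j}O_h^iX_h .$$

Hopf's maximal inequality [9] states that, for a Markov operator $O$ preserving a probability measure and an integrable $X\ge0$,

$$\Pr\Big\{\sup_j j^{-1}\sum_{i<j}O^iX>\lambda\Big\}\le\mathbb EX/\lambda .$$

Apply it with $O=O_h$, $X=X_h$ and $\lambda=K\sigma^2h/2$. Outside an event of probability $2(e^{2h}-1)k_0/(Kh)$, we obtain $\varphi(\tau)\le K\sigma^2s\le K\tau^2/2$ for all these values of $s$.

Let $h\to0$ through powers of $1/2$. The grids increase and $\varphi$ is continuous, so the assertion fails for some $\tau\le\sigma$ with probability at most $4k_0/K$. Adding the two probabilities completes the proof. ∎

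## 6. Discussion

**Other work in an iteration.** The Hessian in step a has rank $t-1$. Its minimizer can be chosen with at most $t$ positive components, because only $t$ linear equations must be preserved. The first $t$ iterations therefore need at most $t(t+1)/2$ columns of $Q$.

**Other convex terms.** Lemmas 1 and 2 use only (7), (8) and convexity. They remain true for $f(y)=h(y)+\frac12y^TQy$, where $h$ is a known closed convex function with compact domain. One takes $w_t$ to minimize the model, includes the starting point among the vectors multiplied, and replaces $Y_t$ by their convex hull. Then $\varphi$ is defined by (6), with the maximum taken over the domain of $h$, and $R^2$ is twice the initial gap.

**Earlier upper bounds.** Conjugate gradients were combined with active sets by Polyak [17]. The rates proved for such methods, from Dostál and Schöberl [6] to Schmelzer and Stoll [18], depend on condition numbers. The linear rates for Frank–Wolfe methods depend on a geometric constant of the polytope [10]. Symoens and Vanroose [21] also solve a small program on a growing subspace. They observe a delay roughly equal to the number of active bounds, and their analysis concerns the phase after that delay.

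The closest result known to me is that of Pilanci and Wainwright [16]. Their method is randomized and multiplies the factor $C$ by random matrices. The size of these matrices is governed by the squared Gaussian width of the image under $C$ of the tangent cone at $y^*$. By (4) and (6), an integer of that order is always admissible, but $K$ can be far smaller. For example, let $Q=I$ and $d=(-1,\sqrt{2\log n},\dots,\sqrt{2\log n})^T$. Their quantity is then of order $n$, while $K=2$ is admissible.

**Earlier lower bounds.** The bounds of [2, 15, 19] for quadratics are stated in terms of the dimension or the condition number, and they rest on unconstrained problems. Such problems cannot yield Theorem 2, because conjugate gradients finish them within $\operatorname{rank}Q$ products.

**Sources of the ideas.** Step d is the symmetric rank-one update [3], started from the zero matrix. Murtagh and Sargent [14] used this update with linear constraints. The recursion in Lemma 1 is that of Frank and Wolfe [7]. Removing one product at a time follows the round elimination of [13], and Schur complements of random matrices are used for a related purpose in [2]. What I believe to be new is the random walk in Lemma 2, which ties conjugate directions to binding constraints, and the construction of Section 4.

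**Limits of the results.** The theorems count products in exact arithmetic and say nothing about rounding errors. Theorem 2 requires a very large $n$. It does not exclude better bounds that depend mildly on $n$, or better methods that can also multiply by $Q_0$ or by a square root of $Q$.

## References

1. Beale, E. M. L., "On Minimizing a Convex Function Subject to Linear Inequalities," *J. Royal Statist. Soc. B* 17 (1955).
2. Braverman, M., E. Hazan, M. Simchowitz and B. Woodworth, "The Gradient Complexity of Linear Regression," *Proc. COLT* (2020).
3. Broyden, C. G., "Quasi-Newton Methods and Their Application to Function Minimisation," *Math. Comp.* 21 (1967).
4. De Loera, J. A., J. Haddock and L. Rademacher, "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential," *SIAM J. Comput.* 49 (2020).
5. Disser, Y. and N. Mosis, "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680 (2026).
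6. Dostál, Z. and J. Schöberl, "Minimizing Quadratic Functions Subject to Bound Constraints with the Rate of Convergence and Finite Termination," *Comput. Optim. Appl.* 30 (2005).
7. Frank, M. and P. Wolfe, "An Algorithm for Quadratic Programming," *Naval Res. Logist. Quart.* 3 (1956).
8. Hestenes, M. R. and E. Stiefel, "Methods of Conjugate Gradients for Solving Linear Systems," *J. Res. Nat. Bur. Standards* 49 (1952).
9. Hopf, E., "The General Temporally Discrete Markoff Process," *J. Rational Mech. Anal.* 3 (1954).
10. Lacoste-Julien, S. and M. Jaggi, "On the Global Linear Convergence of Frank–Wolfe Optimization Variants," *Proc. NIPS* (2015).
11. Lemke, C. E., "A Method of Solution for Quadratic Programs," *Management Science* 8 (1962).
12. Meyer, M. and M. Woodroofe, "On the Degrees of Freedom in Shape-Restricted Regression," *Ann. Statist.* 28 (2000).
13. Miltersen, P. B., N. Nisan, S. Safra and A. Wigderson, "On Data Structures and Asymmetric Communication Complexity," *J. Comput. System Sci.* 57 (1998).
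14. Murtagh, B. A. and R. W. H. Sargent, "A Constrained Minimization Method with Quadratic Convergence," in *Optimization* (R. Fletcher, ed.), Academic Press (1969).
15. Nemirovsky, A. S. and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).
16. Pilanci, M. and M. J. Wainwright, "Iterative Hessian Sketch: Fast and Accurate Solution Approximation for Constrained Least-Squares," *J. Mach. Learn. Res.* 17 (2016).
17. Polyak, B. T., "The Conjugate Gradient Method in Extremal Problems," *USSR Comput. Math. Math. Phys.* 9 (1969).
18. Schmelzer, T. and M. Stoll, "Non-Negative Conjugate Gradients," arXiv:2607.22121 (2026).
19. Simchowitz, M., "On the Randomized Complexity of Minimizing a Convex Quadratic Function," arXiv:1807.09386 (2018).
20. Stein, C. M., "Estimation of the Mean of a Multivariate Normal Distribution," *Ann. Statist.* 9 (1981).
21. Symoens, B. and W. Vanroose, "ResQPASS: An Algorithm for Bounded Variable Linear Least Squares with Asymptotic Krylov Convergence," arXiv:2302.13616 (2023).
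22. Theil, H. and C. van de Panne, "Quadratic Programming as an Extension of Classical Quadratic Maximization," *Management Science* 7 (1960).
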